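\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{assum}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathsf T}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ocp}{ocp}
\DeclareMathOperator{\sign}{sign}

\title{Low-rank SDP solutions for quadratic programs\\ with few disjoint odd cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Azuma, Fukuda, Kim and Yamashita proved that the semidefinite (SDP) relaxation of a quadratically constrained quadratic program is exact if its sparsity graph is bipartite and every edge passes a sign test on the dual feasible set. We extend their theorem to all graphs. If the graph has at most $k$ vertex-disjoint odd cycles, the same test guarantees an optimal solution of rank at most $1$ for $k=0$, at most $4$ for $k=1$, and $O(k\log k)$ for larger $k$, whatever the numbers of variables and constraints. Rank $3k+1$ can be necessary, so the first two bounds are sharp and the third is sharp up to a logarithmic factor. Edges may also have the opposite sign or fail the test. The proof rests on an Erd\H{o}s--P\'osa theorem for positive semidefinite matrices: all odd cycles can be met by a vertex set on which the kernel has dimension $O(k\log k)$, even when every set meeting them is large.
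\end{abstract}

\noindent{\bf Key words.} Quadratically constrained quadratic programs, Semidefinite relaxations, Low-rank solutions, Odd cycle packing, Signed graphs.

\medskip
\noindent{\bf AMS Classification.} 90C20, 90C22, 90C26, 05C22, 05C50.

\section{Introduction}

Let $Q^0,\dots,Q^m$ be real symmetric matrices of order $n$, let $b\in\R^m$, and write $[m]=\{1,\dots,m\}$. We study the quadratically constrained quadratic program (QCQP)
\begin{equation}\label{P}\tag{$\mathcal P$}
\min\{x\T Q^0x \mid x\T Q^px\le b_p,\ p\in[m]\}
\end{equation}
through its SDP relaxation and the dual of that relaxation,
\begin{align}
&\min\{Q^0\bullet X \mid Q^p\bullet X\le b_p,\ p\in[m],\ X\succeq O\},\label{PR}\tag{$\mathcal P_R$}\\
&\max\Big\{-b\T y \;\Big|\; y\ge0,\ S(y):=Q^0+\sum_{p=1}^m y_pQ^p\succeq O\Big\}.\label{DR}\tag{$\mathcal D_R$}
\end{align}
Here $A\bullet B=\tr(AB)$. The relaxation is \emph{exact} if it has an optimal solution of rank at most one. More generally, an optimal solution of rank at most $d$ solves the version of \eqref{P} in which each $x_i$ is a vector in $\R^d$ and products are inner products.

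Several exactness conditions are stated in terms of the graph $G$ formed by the nonzero off-diagonal positions of the data. Kim and Kojima~\cite{KK} treated nonpositive off-diagonal entries. Sojoudi and Lavaei~\cite{SL} allowed each edge its own sign, common to all $Q^p$, subject to a parity condition on cycles. Burer and Ye~\cite{BY} introduced tests on the dual feasible set, which do not require the data to have common signs. Azuma, Fukuda, Kim and Yamashita developed such tests for forests~\cite{AFKYforest} and then for bipartite graphs~\cite{AFKY}. The main theorem of~\cite{AFKY} gives exactness, under a regularity assumption, when $G$ is bipartite and $S(y)_{ij}>0$ for every edge $ij$ and every dual feasible $y$. More recently, Kojima, Kim and Arima~\cite{KKA1,KKA2} showed how to assemble exact relaxations from exact subproblems.

When rank one cannot be guaranteed, other bounds are available. Barvinok~\cite{Bar} and Pataki~\cite{Pat} obtained rank $O(\sqrt m)$. Matrix completion gives the treewidth of $G$ plus one; see Laurent and Varvitsiotis~\cite{LV} and Madani et al.~\cite{MSFL}, and Tang and Toh~\cite{TT} for sparse plus low-rank data. These bounds ignore signs and can be large on bipartite graphs. For completion problems with one-sided constraints on the entries, Tanigawa~\cite{Tan} proved that rank three suffices if the signed graph has no odd-$K_4$ minor, and rank two if a doubled triangle is excluded as well. Arav et al.~\cite{AHLH} had characterized the latter class by a nullity parameter.

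A graph is bipartite exactly when its largest number $k$ of vertex-disjoint odd cycles is zero. We ask what the test of~\cite{AFKY} implies for positive $k$. None of the bounds above is a function of $k$ alone. Nor can one reduce to the bipartite case by deleting a few vertices: already for $k=1$, the number of vertices needed to meet all odd cycles is unbounded (see Reed~\cite{Reed}). To state the answer, put
\begin{equation}\label{rho}
\rho(0)=1,\qquad \rho(1)=4,\qquad \rho(k)=k(111+21\ln k)\quad(k\ge2).
\end{equation}
Our contributions are the following.
\begin{itemize}
\item On an arbitrary graph, the test of~\cite{AFKY} and strong duality yield an optimal solution of \eqref{PR} of rank at most $\rho(k)$. If $G$ is $(k+1)$-connected, every optimal solution obeys this bound (Theorem~\ref{main}). The case $k=0$ contains the theorem of~\cite{AFKY}.
\item No bound below $3k+1$ is possible (Proposition~\ref{lower}). Hence $\rho(0)$ and $\rho(1)$ are optimal, and $\rho(k)$ is optimal up to a factor $O(\log k)$.
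\item The existence of a low-rank solution extends to edges of either sign and edges that fail the test, with a suitable notion of odd cycle. It also extends to nonstrict signs (Theorem~\ref{weak}).
\item Odd cycles need only be counted inside the bags of a suitable tree decomposition (Theorem~\ref{td}). This gives one statement containing both the bipartite theorem and the treewidth bound.
\end{itemize}

The following family separates our bound from the earlier ones.

\begin{example}\label{ex}
For $h\ge3$, let $G=(V,E)$ be the grid on $[h]\times[h]$ with an additional edge from $(a,1)$ to $(h+1-a,h)$ for each $a\in[h]$. Given arbitrary numbers $\beta^\pm_{ij}$, consider
\[
\min\Big\{\sum_{ij\in E}(x_i+x_j)^2\;\Big|\;5(x_i^2+x_j^2)\pm2x_ix_j\ge\beta_{ij}^\pm,\ ij\in E\Big\}.
\]
\end{example}

\noindent
The data have both signs on every edge, and the Barvinok--Pataki and treewidth bounds grow with $h$. We will see that every optimal solution of the relaxation has rank at most four.

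Section~\ref{sec:pre} defines the sign test and recalls the results we use. Section~\ref{sec:main} proves the rank bounds, and section~\ref{sec:pert} treats nonstrict signs. Section~\ref{sec:ex} contains the lower bound and the analysis of Example~\ref{ex}. Section~\ref{sec:end} states what remains open.

\section{Preliminaries}\label{sec:pre}

For index sets $U$ and $W$, we write $x_U$ for a subvector and $\Omega_{UW}$ for a submatrix. The norm $\|\cdot\|$ is Euclidean. In a graph $H$, the subgraph induced by $U$ is $H[U]$, and $N(U)$ is the set of vertices outside $U$ with a neighbor in $U$. Components are identified with their vertex sets. Disjoint cycles always means vertex-disjoint cycles, and a sum over $ij$ counts each edge once.

\subsection{Sparsity pattern, edge signs and odd cycles}

In a \emph{signed graph} $H$, each edge $ij$ has a sign $s_{ij}\in\{\pm1\}$. An edge, path or cycle is \emph{odd} if the product of its signs is $-1$, and \emph{even} otherwise. We write $\ocp(H)$ for the maximum number of disjoint odd cycles. The graph is \emph{balanced} if it has no odd cycle. Equivalently, there are $z_i\in\{\pm1\}$ with $z_i=s_{ij}z_j$ on all edges.

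The signed graph $H(\Omega)$ of a symmetric matrix $\Omega$ has an edge $ij$ whenever $i\ne j$ and $\Omega_{ij}\ne0$, with $s_{ij}=-\sign\Omega_{ij}$. Positive entries thus give odd edges. For a vertex set $Z$, define
\[
r_\Omega(Z)=\dim\{x_Z\mid x\in\ker\Omega\}.
\]

The \emph{aggregated sparsity pattern graph} $G=(V,E)$ of \eqref{P} has $V=[n]$, and distinct $i,j$ are adjacent if some $Q^p_{ij}$, $0\le p\le m$, is nonzero. We call $\sigma\in\{-1,0,1\}^E$ \emph{strictly valid} if, for every edge with $\sigma_{ij}\ne0$, the system
\begin{equation}\label{test}
y\ge0,\qquad S(y)\succeq O,\qquad \sigma_{ij}S(y)_{ij}\le0
\end{equation}
is infeasible. We call $\sigma$ \emph{valid} if $\sigma_{ij}S(y)_{ij}\ge0$ for all edges and all dual feasible $y$. The possible values of $\sigma_{ij}$ are determined by two SDPs per edge, and the value $0$ is always allowed.

The signed graph $G_\sigma$ is obtained by giving each edge with $\sigma_{ij}\neq0$ the sign $s_{ij}=-\sigma_{ij}$. An edge with $\sigma_{ij}=0$ is replaced by two parallel edges of opposite signs, which form an odd cycle. For $\sigma\equiv1$, the odd cycles of $G_\sigma$ are the cycles of $G$ with an odd number of edges.

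A symmetric matrix $\Omega$ \emph{conforms} to $\sigma$ if $\Omega_{ij}=0$ for distinct nonadjacent $i,j$, and $\sigma_{ij}\Omega_{ij}>0$ whenever $\sigma_{ij}\ne0$. If $\sigma$ is strictly valid, then $S(y)$ conforms to $\sigma$ for every dual feasible $y$.

\subsection{Known results}

In this terminology, the theorem to be extended reads as follows.

\begin{theorem}[{\cite[section 3.2]{AFKY}}]\label{source}
Suppose that \eqref{PR} and \eqref{DR} have optimal solutions, and that the feasible set of \eqref{PR} or the optimal set of \eqref{DR} is bounded. If $G$ is connected and bipartite and $\sigma\equiv1$ is strictly valid, then \eqref{PR} is exact.
\end{theorem}

Connectivity is removed in \cite[section 4.2]{AFKY} under a stronger regularity assumption.

A \emph{tree decomposition} of $G$ is a family of vertex sets $W_t$, called bags, indexed by the nodes of a tree. Every edge must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. The next lemma is standard; see, for example,~\cite{LV}.

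\begin{lemma}\label{glue}
Let $X\succeq O$, and suppose that $\rank X_{W_tW_t}\le d$ for every bag of a tree decomposition of $G$. Then some $X'\succeq O$ of rank at most $d$ agrees with $X$ on the diagonal and on all edges of $G$.
\end{lemma}
\begin{proof}
We may take $d$ to be an integer. Represent each $X_{W_tW_t}$ as the Gram matrix of vectors in $\R^d$. Moving outward from a root, apply an orthogonal map to each representation so that it agrees with that of its parent on their common vertices. Let $X'$ be the Gram matrix of the resulting $n$ vectors.
\end{proof}

The following structure theorem is used only to obtain the sharp value $\rho(1)=4$.

\begin{theorem}[Slilaty~\cite{Sli}; see also {\cite[Theorem 1.2]{CP}}]\label{slilaty}
Let $H$ be a connected simple signed graph with $\ocp(H)=1$ in which no vertex meets all odd cycles. Then one of the following holds.
\begin{enumerate}
\item[(a)] $H$ embeds in the projective plane so that its odd cycles are exactly its nonseparating cycles.
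\item[(b)] The underlying graph is $K_5$.
\item[(c)] For some $t\in\{1,2,3\}$, $H$ is a $t$-sum of a signed graph and a balanced signed graph with more than $t$ vertices.
\end{enumerate}
\end{theorem}

\noindent
A $t$-sum identifies a balanced copy of $K_t$ in the two graphs and deletes its edges.

\section{Rank bounds for graphs with few disjoint odd cycles}\label{sec:main}

In this section the only regularity condition is strong duality with attainment.

\begin{assum}\label{dual}
Both \eqref{PR} and \eqref{DR} have optimal solutions, and their optimal values coincide.
\end{assum}

\noindent
It is shown in \cite[section 3]{AFKY} that the hypotheses of Theorem~\ref{source} imply Assumption~\ref{dual}.

\subsection{Odd cycles and the kernel of a positive semidefinite matrix}

Put $\tau(0)=0$, $\tau(1)=3$ and $\tau(k)=k(110+21\ln k)$ for $k\ge2$. Then
\begin{equation}\label{tau}
\rho(k)=\tau(k)+\max\{1,k\},\qquad \tau(k+1)\ge\tau(k)+2 .
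\end{equation}
The rank bounds will follow from the next statement.

\begin{prop}\label{EP}
Let $\Omega\succeq O$ and $\ocp(H(\Omega))\le k$. Then some vertex set $Z$ with $r_\Omega(Z)\le\tau(k)$ meets every odd cycle of $H(\Omega)$.
\end{prop}

For $k=0$, take $Z=\emptyset$. We treat $k\ge2$ here and $k=1$ in section~\ref{sec:one}. We begin with a signed version of the nodal argument of van der Holst~\cite{vdH}. Its last assertion is the Perron--Frobenius fact behind Theorem~\ref{source}.

\begin{lemma}\label{nodal}
Let $\Omega\succeq O$, $H=H(\Omega)$ and $0\ne x\in\ker\Omega$. Let $U$ be a component of the subgraph induced by the support of $x$. Then $H[U]$ has a spanning tree $T$ such that every $w\in N(U)$ lies on an odd cycle formed by two edges at $w$ and a path of $T$. In particular, if $H$ is connected and balanced, then $x$ has no zero entry and $\dim\ker\Omega\le1$.
\end{lemma}
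\begin{proof}
We have $\Omega_{UU}x_U=0$. Since $\Omega\succeq O$, the vector $x_U$ extended by zeros lies in $\ker\Omega$. We may therefore assume that $x$ has support $U$. For any partition of $U$ into nonempty sets $A$ and $B$,
\[
0\le x_A\T\Omega_{AA}x_A=-\sum_{i\in A,\,j\in B}\Omega_{ij}x_ix_j .
\]
Some term $\Omega_{ij}x_ix_j$ is nonzero, so some term is negative. Hence the edges with $s_{ij}=\sign(x_ix_j)$ contain a spanning tree $T$ of $H[U]$. The path of $T$ between any $i$ and $j$ has sign $\sign(x_ix_j)$.

For $w\in N(U)$, the equation $\sum_{j\in U}\Omega_{wj}x_j=0$ gives neighbors $i,j\in U$ with $s_{wi}x_i>0>s_{wj}x_j$. The edges $wi$ and $wj$ close an odd cycle with $T$.

If $H$ is connected and balanced, it follows that $N(U)=\emptyset$, so $x$ has full support. A kernel of dimension two or more would contain a nonzero vector with a zero entry.
\end{proof}

A balanced graph has signs $z_i$ with $z_i=s_{ij}z_j$. The next lemma gives an approximate substitute when odd cycles are long and few of them are disjoint. Its proof is a smooth variant of the successive removal of shortest paths with exponentially distributed neighborhoods in Abraham et al.~\cite{AGGNT}. For $k\geq 1$, set
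\[
D=4\ln(80k+2)+4 .
\]

\begin{lemma}\label{lip}
Let $H$ be a simple signed graph with $\ocp(H)\le k$, where $k\ge1$, and with edge lengths $\ell_{ij}\in[0,2]$. Suppose that every odd cycle has total length greater than $D$. Then there are unit vectors $g_i$ in some Euclidean space such that $\|g_i-s_{ij}g_j\|\le\frac35\ell_{ij}$ on every edge.
\end{lemma}
\begin{proof}
Put $\eta=1/(5k)$. Let $\theta:[0,d_0]\to[0,\pi/2]$ solve
\[
\theta(0)=\pi/2,\qquad \theta'=-\tfrac12\sqrt{\sin^2\theta+\eta},
\]
where $d_0$ is the point at which $\theta$ reaches zero. The substitution $u=\tan(\theta/2)$ gives
\[
d_0=\int_0^{\pi/2}\frac{2\,d\theta}{\sqrt{\sin^2\theta+\eta}}
\le\int_0^1\frac{4\,du}{\sqrt{4u^2+\eta}}
=2\operatorname{arsinh}\sqrt{20k}\le\ln(80k+2).
\]
Thus $2d_0+2\le D/2$.

Repeatedly delete the vertices of a shortest odd cycle until the graph is balanced. This takes at most $k$ rounds. Split the vertices of each deleted cycle into two paths, each having at most half the length of the cycle. List these paths in order of deletion as $P_1,\dots,P_J$, with $J\le2k$. Put $H_a=H-(P_1\cup\dots\cup P_{a-1})$, and let $B_a$ be the set of vertices at distance less than $d_0$ from $P_a$ in $H_a$.

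We claim that $H_a[B_a]$ is balanced. Let $\Lambda>D$ be the length of the deleted cycle containing $P_a$. By the choice of that cycle, every odd cycle of $H_a$ has length at least $\Lambda$. Extend $P_a$ to a spanning tree of $H_a[B_a]$ by a forest of shortest paths to $P_a$. Each fundamental cycle of this tree has length at most $\Lambda/2+2d_0+2<\Lambda$, and is therefore even. This proves the claim.

We now construct unit vectors $g_i^a$ on $H_a$, for $a=J+1,\dots,1$, such that on each edge the angle between $g_i^a$ and $s_{ij}g^a_j$ is at most $\kappa_a\ell_{ij}$, where
\[
\kappa_a^2=\tfrac14\big(1+(J+1-a)\eta\big).
\]
The graph $H_{J+1}$ is balanced, so numbers $\pm1$ serve for $a=J+1$. For $a\le J$, choose $z_i\in\{\pm1\}$ on $B_a$ with $z_i=s_{ij}z_j$ on the edges of $H_a[B_a]$. Let $d_i$ be the minimum of $d_0$ and the distance from $i$ to $P_a$ in $H_a$, and set
\[
g_i^a=\big(\sin\theta(d_i)\,z_i,\ \cos\theta(d_i)\,g_i^{a+1}\big).
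\]
Whenever $z_i$ or $g_i^{a+1}$ is undefined, its coefficient is zero. So $g_i^a$ is a well-defined unit vector.

Fix an edge $ij$ of $H_a$. For this edge only, assign any undefined values so that $z_i=s_{ij}z_j$ and the angle between $g_i^{a+1}$ and $s_{ij}g_j^{a+1}$ is at most $\kappa_{a+1}\ell_{ij}$. Let $\gamma(t)$, $0\le t\le1$, traverse a shortest spherical arc between these two vectors at constant speed. Put $\vartheta(t)=\theta((1-t)d_i+td_j)$. The curve $(\sin\vartheta\,z_i,\cos\vartheta\,\gamma)$ joins $g_i^a$ to $s_{ij}g_j^a$ on the unit sphere. Since $|d_i-d_j|\le\ell_{ij}$ and $\kappa_{a+1}^2\ge1/4$, its squared speed is
\[
\dot\vartheta^2+\cos^2\vartheta\,\|\dot\gamma\|^2
\le\ell_{ij}^2\Big(\frac{\sin^2\vartheta+\eta}{4}+\kappa_{a+1}^2\cos^2\vartheta\Big)
\le\kappa_a^2\ell_{ij}^2 .
\]
This completes the induction. Finally, $\kappa_1^2\le7/20<(3/5)^2$, and a chord is no longer than its arc. Take $g_i=g_i^1$.
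\end{proof}

Short odd cycles are handled differently. On a sphere, a short cycle is close to few directions. If no direction carries much weight, such a cycle can be cut off at small cost.

\begin{lemma}\label{energy}
Let $H$ be a simple signed graph with $\ocp(H)\le k$, where $k\ge1$. Let $c_{ij}>0$ be edge weights and let $q_i\in\R^r$, $r\ge2$, be unit vectors. Define
\[
\ell_{ij}=\|q_i-s_{ij}q_j\|,\quad
\mu_i=\frac12\sum_{j\in N(\{i\})}c_{ij}\ell_{ij}^2,\quad
\Phi=\sum_{ij}c_{ij}(q_i-s_{ij}q_j)(q_i-s_{ij}q_j)\T .
\]
Suppose that $\Phi\preceq I$ and that all real numbers $f_i$ satisfy
\begin{equation}\label{stable}
\sum_i\mu_i\|f_i\|^2\le\sum_{ij}c_{ij}\|f_i-s_{ij}f_j\|^2 .
\end{equation}
Then $\tr\Phi\le k(110+21\ln k)$.
\end{lemma}
\begin{proof}
Summing over coordinates extends \eqref{stable} to vectors $f_i$. Note also that $\tr\Phi=\sum_i\mu_i$.

Consider an odd cycle $C$ of length $\Lambda$ with respect to $\ell$. Walk once around $C$, and multiply each $q_i$ by the sign of the path traversed so far. Join consecutive vectors by shortest spherical arcs. This gives a unit-speed curve $\gamma:[0,\Lambda']\to\R^r$ with antipodal ends, where $\pi\le\Lambda'\le\pi\Lambda/2$. Extend it by $\gamma(t+\Lambda')=-\gamma(t)$ and define
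\[
A_C=\frac2\pi\int_0^{\Lambda'}\gamma(t)\gamma(t)\T\,dt\succeq O .
\]
Then $\tr A_C\le\Lambda$. For each vertex $i$ of $C$, there is $t_0$ with $\gamma(t_0)=\pm q_i$, and $|q_i\T\gamma(t_0+t)|\ge\cos t$ for $|t|\le\pi/2$. The integrand has period $\Lambda'\ge\pi$, so
\[
q_i\T A_Cq_i\ge\frac2\pi\int_{-\pi/2}^{\pi/2}\cos^2t\,dt=1 .
\]

Choose a maximal family of disjoint odd cycles of length at most $D$. Let $Y$ be the set of their vertices and $A$ the sum of their matrices $A_C$. Then $A\bullet\Phi\le\tr A\le kD$. The numbers $\psi_i=\|A^{1/2}q_i\|$ are at least $1$ on $Y$. The triangle inequality, and \eqref{stable} with $f_i=A^{1/2}q_i$, give respectively
\begin{equation}\label{psi}
\sum_{ij}c_{ij}(\psi_i-\psi_j)^2\le A\bullet\Phi\le kD,\qquad
\sum_i\mu_i\psi_i^2\le A\bullet\Phi\le kD .
\end{equation}

By maximality, Lemma~\ref{lip} applies to $H-Y$. Let $g_i$ be the vectors it provides. Put $\varphi_i=\max\{0,1-\psi_i\}$, which vanishes on $Y$, and let $f_i=\varphi_ig_i$, with $f_i=0$ on $Y$. On an edge of $H-Y$,
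\[
\|f_i-s_{ij}f_j\|^2=(\varphi_i-\varphi_j)^2+\varphi_i\varphi_j\|g_i-s_{ij}g_j\|^2
\le(\psi_i-\psi_j)^2+\frac9{25}\ell_{ij}^2\,\frac{\varphi_i^2+\varphi_j^2}2 .
\]
On an edge meeting $Y$, the left side equals $(\varphi_i-\varphi_j)^2$, so the same bound holds. Substitution in \eqref{stable} yields
\[
\sum_i\mu_i\varphi_i^2\le kD+\frac9{25}\sum_i\mu_i\varphi_i^2,
\qquad\text{hence}\qquad
\sum_i\mu_i\varphi_i^2\le\frac{25}{16}kD .
\]
Since $1\le\varphi_i+\psi_i$, Minkowski's inequality and \eqref{psi} give
\[
\sum_i\mu_i\le\Big(\frac54+1\Big)^2kD\le\frac{81}4k(1+\ln82+\ln k)\le k(110+21\ln k).\qedhere
\]
\end{proof}

To apply Lemma~\ref{energy}, we project the rows of a kernel basis onto the unit sphere. Radial projection and isotropy are used for higher eigenvalues of graphs by Lee, Oveis Gharan and Trevisan~\cite{LOT}. Here the weights depend on the basis. We obtain $\Phi\preceq I$ from a variational choice of basis, in the spirit of Forster's transformation~\cite{For}.

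\begin{proof}[Proof of Proposition~\ref{EP} for $k\ge2$]
Let $H=H(\Omega)$ and $r=\dim\ker\Omega$. If $r\le1$, let $Z$ consist of all vertices. Otherwise, let $p_i\T$ be the rows of a matrix whose columns form a basis of $\ker\Omega$. Then
\begin{equation}\label{rows}
\sum_j\Omega_{ij}p_j=0\ \text{ for all }i,\qquad r_\Omega(Z)=\dim\operatorname{span}\{p_i\mid i\in Z\}.
\end{equation}
For an $r\times r$ matrix $M\succeq O$, define
\[
F(M)=2\sum_{ij}|\Omega_{ij}|\Big(\sqrt{p_i\T Mp_i}\sqrt{p_j\T Mp_j}-s_{ij}\,p_i\T Mp_j\Big),
\]
where the sum runs over the edges of $H$. Every term is nonnegative. The function $F$ is continuous and positively homogeneous of degree one. It is differentiable at each $M\succ O$, because terms with $p_i=0$ or $p_j=0$ vanish identically.

Fix $\varepsilon>0$. Since $F\ge0$, the function
\[
F(M)+\varepsilon\tr M-\ln\det M
\]
has compact sublevel sets in the positive definite cone. Let $M=M_\varepsilon$ be a minimizer. On the subgraph induced by $W=\{i\mid p_i\ne0\}$, put
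\[
u_i=M^{1/2}p_i,\qquad q_i=u_i/\|u_i\|,\qquad c_{ij}=|\Omega_{ij}|\,\|u_i\|\,\|u_j\|,
\]
and define $\ell_{ij}$, $\mu_i$ and $\Phi$ as in Lemma~\ref{energy}. Then $F(M)=\sum_{ij}c_{ij}\ell_{ij}^2=\tr\Phi$.

We verify the two hypotheses of that lemma. For symmetric $B$, the derivative of $F(M^{1/2}(I+tB)M^{1/2})$ at $t=0$ is
\[
\sum_{ij}c_{ij}\big(q_i\T Bq_i+q_j\T Bq_j-2s_{ij}q_i\T Bq_j\big)=\Phi\bullet B .
\]
The first-order optimality condition is therefore
\begin{equation}\label{foc}
\Phi+\varepsilon M_\varepsilon=I,
\end{equation}
and $\Phi\preceq I$. Next, the inner product of $u_i$ with $\sum_j\Omega_{ij}u_j=0$ gives
\[
\Omega_{ii}\|u_i\|^2=\sum_jc_{ij}s_{ij}q_i\T q_j=\sum_jc_{ij}-\mu_i ,
\]
where $j$ runs over the neighbors of $i$ in $W$. Given real $f_i$, set $x_i=\|u_i\|f_i$ on $W$ and $x_i=0$ elsewhere. Then
\[
0\le x\T\Omega x=\sum_{ij}c_{ij}(f_i-s_{ij}f_j)^2-\sum_i\mu_if_i^2,
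\]
which is \eqref{stable}. Lemma~\ref{energy} now gives $F(M_\varepsilon)=\tr\Phi\le\tau(k)$.

By \eqref{foc} and homogeneity,
\[
O\preceq\varepsilon M_\varepsilon\preceq I,\qquad \tr(\varepsilon M_\varepsilon)\ge r-\tau(k),\qquad F(\varepsilon M_\varepsilon)\le\varepsilon\tau(k).
\]
Let $\bar M$ be an accumulation point of $\varepsilon M_\varepsilon$ as $\varepsilon\downarrow0$. Then $\rank\bar M\ge\tr\bar M\ge r-\tau(k)$ and $F(\bar M)=0$. Put $Z=\{i\mid\bar Mp_i=0\}$. By \eqref{rows}, $r_\Omega(Z)\le\dim\ker\bar M\le\tau(k)$.

For $i\notin Z$, let $\bar q_i$ be the unit vector in the direction of $\bar M^{1/2}p_i$. Every term of $F(\bar M)$ vanishes, so $\bar q_i=s_{ij}\bar q_j$ on every edge of $H-Z$. An odd cycle in $H-Z$ would give $\bar q_i=-\bar q_i$. Thus $Z$ meets all odd cycles.
\end{proof}

\subsection{Graphs without two disjoint odd cycles}\label{sec:one}

For $k=1$, we eliminate balanced pieces by Schur complements, as in \cite[Lemma 11]{AHLH}. We then adapt van der Holst's argument for planar graphs~\cite{vdH} to the projective plane.

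\begin{proof}[Proof of Proposition~\ref{EP} for $k=1$]
If at most three vertices meet all odd cycles, take them as $Z$. Otherwise, exactly one component contains odd cycles, and we take that component as $Z$. It then suffices to prove the following statement.
\begin{quote}
If $\Omega\succeq O$, the graph $H=H(\Omega)$ is connected, $\ocp(H)=1$, and no set of at most three vertices meets all odd cycles, then $\dim\ker\Omega\le3$.
\end{quote}
Consider a counterexample with the fewest vertices. Call a nonempty vertex set $U$ \emph{removable} if $H[U]$ is connected, $|N(U)|\le3$, and the edges meeting $U$ form a balanced graph.

\smallskip
\emph{Step 1: no set is removable.}
Suppose that $U$ is removable. It is not the whole vertex set, because $H$ has an odd cycle. Conjugating $\Omega$ by a diagonal matrix of signs preserves the parity of cycles, so we may assume that all edges meeting $U$ are even.

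If $\Omega_{UU}$ were singular, some nonzero kernel vector of $\Omega$ would be supported in $U$. Lemma~\ref{nodal} would then give an odd cycle all of whose edges meet $U$. Thus $\Omega_{UU}$ is positive definite. It is also irreducible with nonpositive off-diagonal entries, so its inverse is entrywise positive.

No odd edge joins two vertices of $N(U)$. Indeed, such an edge would close an odd cycle through $U$. The graph $H-(U\cup N(U))$ would then be balanced, and $N(U)$ would meet all odd cycles.

The Schur complement $\Omega'$ of $\Omega_{UU}$ is positive semidefinite and has the same nullity as $\Omega$. By the last two paragraphs, $H'=H(\Omega')$ is obtained from $H-U$ by completing $N(U)$ to a clique of even edges. In particular, $H'$ is connected.

Suppose that $H'$ has two disjoint odd cycles. At most one of them uses edges of this clique, and those edges form a single even path. Rerouting that path through $U$ gives two disjoint odd cycles in $H$. Hence $\ocp(H')\le1$.

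If $H'-Z'$ is balanced, its vertex signs $z_i$ are constant on $N(U)\setminus Z'$ and extend by that constant to $U$. So $H-Z'$ is balanced too, and $|Z'|\ge4$. It follows that $\Omega'$ is a smaller counterexample, a contradiction.

\smallskip
\emph{Step 2: the structure of $H$.}
Suppose that $H-Y$ is disconnected for some $Y$ with $|Y|\le2$. One component of $H-Y$ contains an odd cycle. For any other component $U$, the graph $H[U\cup Y]$ avoids that cycle and is therefore balanced. Then $U$ is removable. Hence $H$ is $3$-connected.

Apply Theorem~\ref{slilaty}. Case (b) is impossible, since any three vertices of $K_5$ meet all its cycles. In case (c), a component of the balanced summand minus the common $K_t$ is removable. So $H$ has an embedding as in case (a).

\smallskip
\emph{Step 3: counting faces.}
Choose three distinct vertices on a common face. Since $\dim\ker\Omega\ge4$, a nonzero kernel vector vanishes on them. Let $U$ and $T$ be as in Lemma~\ref{nodal} for this vector. By $3$-connectivity and Menger's theorem, $H-U$ contains three disjoint paths, possibly trivial, from the chosen vertices to $N(U)$.

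Keep these paths, the tree $T$, and at the end of each path the two edges that close an odd cycle with $T$. Add a vertex in the chosen face and join it to the three chosen vertices. Now contract $T$ and each of the three paths. The result is $K_{2,3}$ with the three edges at one vertex doubled, embedded in the projective plane. Each doubled edge forms a nonseparating cycle.

This graph has five vertices and nine edges, so Euler's inequality gives at least five faces. Every facial walk has an even number of edges, because the graph is bipartite. No face has a boundary of just two edges, since these would form a separating cycle. Thus every face accounts for at least four of the $18$ edge sides. This gives $18\ge20$, a contradiction.
\end{proof}

\subsection{Main results}

We first put Proposition~\ref{EP} in the form required by Lemma~\ref{glue}, taking account of the edges with $\sigma_{ij}=0$.

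\begin{lemma}\label{bags}
Let $\Omega\succeq O$ conform to $\sigma$, and let $\ocp(G_\sigma)\le k$. Then $G$ has a tree decomposition in which every bag $W$ satisfies $r_\Omega(W)\le\rho(k)$.
\end{lemma}
\begin{proof}
Choose a maximal matching among the edges with $\sigma_{ij}=0$. Let $a$ be its size and $Y$ the set of its $2a$ ends. Let $\Omega'$ be the principal submatrix on $V\setminus Y$. By maximality, $H(\Omega')=G_\sigma-Y$. The matching gives $a$ disjoint odd cycles inside $Y$, so $\ocp(H(\Omega'))\le k-a$. Proposition~\ref{EP} provides a set $Z$ with $r_{\Omega'}(Z)\le\tau(k-a)$ such that $G_\sigma-(Y\cup Z)$ is balanced.

Take the star with central bag $Y\cup Z$ and one leaf bag $Y\cup Z\cup U$ for each component $U$ of $G-(Y\cup Z)$. A vector $x\in\ker\Omega$ that vanishes on $Y$ restricts to a vector of $\ker\Omega'$. If it also vanishes on $Z$, then $\Omega_{UU}x_U=0$. By Lemma~\ref{nodal}, $\dim\ker\Omega_{UU}\le1$. Using \eqref{tau}, every bag $W$ therefore satisfies
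\[
r_\Omega(W)\le2a+\tau(k-a)+1\le\tau(k)+1\le\rho(k).\qedhere
\]
\end{proof}

\begin{theorem}\label{main}
Suppose that Assumption~\ref{dual} holds, that $\sigma$ is strictly valid, and that $G_\sigma$ has at most $k$ disjoint odd cycles.
\begin{enumerate}
\item[(i)] The relaxation \eqref{PR} has an optimal solution of rank at most $\rho(k)$.
\item[(ii)] If $\sigma$ has no zero entry and $G$ is $(k+1)$-connected, then every optimal solution has rank at most $\rho(k)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $X$ and $y$ be any optimal solutions of \eqref{PR} and \eqref{DR}. The matrix $\Omega=S(y)$ conforms to $\sigma$, and complementary slackness gives $\Omega X=O$. Hence $\rank X_{WW}\le r_\Omega(W)$ for every vertex set $W$.

(i) By Lemmas~\ref{bags} and~\ref{glue}, some $X'\succeq O$ of rank at most $\rho(k)$ agrees with $X$ on the diagonal and on $E$. Then $Q^p\bullet X'=Q^p\bullet X$ for $0\le p\le m$, so $X'$ is optimal.

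(ii) Now $H(\Omega)=G_\sigma$. Take $Z$ from Proposition~\ref{EP}, and let $U_1,\dots,U_c$ be the components $U$ of $G-Z$ for which $\Omega_{UU}$ is singular. By Lemma~\ref{nodal}, each of these blocks has nullity one, and each $U_a$ is the support of a vector in $\ker\Omega$. In particular, $\dim\ker\Omega\le\tau(k)+c$.

Suppose that $c>\max\{1,k\}$. Each $N(U_a)$ then separates $G$, so it has at least $k+1$ vertices. Choose distinct vertices $w_a\in N(U_a)$ for $a\in[k+1]$. Lemma~\ref{nodal} gives an odd cycle in each of the disjoint sets $U_a\cup\{w_a\}$, a contradiction. Therefore $\rank X\le\dim\ker\Omega\le\rho(k)$.
\end{proof}

For $\sigma\equiv1$, condition \eqref{test} is the test of~\cite{AFKY}. With $k=0$, part (i) gives Theorem~\ref{source} and its version for disconnected graphs, both under Assumption~\ref{dual} alone. For general $k$, it has the following consequences for nonconvex problems.

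\begin{coro}\label{cor}
Under the hypotheses of Theorem~\ref{main}(i), let $v$ and $v_R$ be the optimal values of \eqref{P} and \eqref{PR}.
\begin{enumerate}
\item[(i)] For every integer $d\ge\rho(k)$, the problem
\[
\min\{\tr(R\T Q^0R)\mid \tr(R\T Q^pR)\le b_p,\ p\in[m],\ R\in\R^{n\times d}\}
\]
attains its optimal value, which equals $v_R$.
\item[(ii)] If $Q^1,\dots,Q^m\succeq O$, then $v_R\le v\le v_R/\rho(k)\le0$.
\end{enumerate}
\end{coro}
\begin{proof}
For (i), factor a low-rank optimal solution as $RR\T$. For (ii), feasibility implies $b\ge0$, so $X=O$ is feasible and $v_R\le0$. Take a factor $R$ with $\lfloor\rho(k)\rfloor$ columns. Each column is feasible for \eqref{P}, and the objective values of the columns sum to $v_R$. One of these values is at most $v_R/\lfloor\rho(k)\rfloor\le v_R/\rho(k)$.
\end{proof}

\subsection{Combination with tree decompositions}

The rank can also be bounded when there are many disjoint odd cycles, provided that they lie in different parts of a tree decomposition.

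\begin{theorem}\label{td}
Suppose that Assumption~\ref{dual} holds and that $\sigma$ is strictly valid. Let $(W_t)$ be a tree decomposition of $G$. For each node $t$, let $Y_t\subseteq W_t$ satisfy $|(W_t\cap W_{t'})\setminus Y_t|\le1$ for every neighbor $t'$ of $t$. Then \eqref{PR} has an optimal solution of rank at most
\[
d=\max_t\Big(|Y_t|+\rho\big(\ocp(G_\sigma[W_t\setminus Y_t])\big)\Big).
\]
\end{theorem}
\begin{proof}
Let $X$ and $\Omega$ be as in the proof of Theorem~\ref{main}. Fix $t$, and put $B=W_t\setminus Y_t$ and $U=V\setminus W_t$. Consider the generalized Schur complement
\[
\Omega^t=\Omega_{BB}-\Omega_{BU}\Omega_{UU}^\dagger\Omega_{UB}\succeq O,
\]
where $\dagger$ denotes the pseudoinverse. The neighbors of a component of $G[U]$ lie in a single set $W_t\cap W_{t'}$, so at most one of them is in $B$. The subtracted matrix is therefore diagonal, and $\Omega^t$ conforms to the restriction of $\sigma$ to $G[B]$. Positive semidefiniteness gives $\Omega_{BU}\Omega_{UU}^\dagger\Omega_{UU}=\Omega_{BU}$. Hence every $x\in\ker\Omega$ that vanishes on $Y_t$ satisfies $\Omega^tx_B=0$.

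Apply Lemma~\ref{bags} to $\Omega^t$ and add $Y_t$ to every bag; if $B$ is empty, use the single bag $Y_t$. We obtain a tree decomposition of $G[W_t]$ whose bags satisfy $r_\Omega\le d$. Each set $W_t\cap W_{t'}$ lies in one of these bags.

For every edge $tt'$ of the original tree, link the decompositions of $G[W_t]$ and $G[W_{t'}]$ at two bags containing $W_t\cap W_{t'}$. This gives a tree decomposition of $G$ whose bags satisfy $r_\Omega\le d$. Lemma~\ref{glue} completes the proof.
\end{proof}

Taking $\sigma=0$ and letting $Y_t$ omit one vertex of $W_t$ recovers the treewidth bound. Taking a single bag gives rank at most $|Y|+\rho(\ocp(G_\sigma-Y))$ for every $Y\subseteq V$.

\section{Perturbation for nonstrict signs}\label{sec:pert}

If the dual is strictly feasible, the entries of $S(y)$ may be allowed to vanish. We use a signed form of the Laplacian perturbation in \cite[section 4]{AFKY}, and we also perturb $b$.

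\begin{theorem}\label{weak}
Suppose that \eqref{PR} is feasible and that $S(\bar y)\succ O$ for some $\bar y\ge0$. Then the conclusions of Theorem~\ref{main}(i), Corollary~\ref{cor} and Theorem~\ref{td} hold for every valid $\sigma$, without Assumption~\ref{dual}.
\end{theorem}
\begin{proof}
Let $d$ be the asserted rank bound. With $e_i$ the $i$th unit vector, put
\[
L=\sum_{ij\in E:\ \sigma_{ij}\ne0}(e_i-\sigma_{ij}e_j)(e_i-\sigma_{ij}e_j)\T\succeq O .
\]
For $\varepsilon>0$, replace $Q^0$ by $Q^0-\varepsilon L$ and each $b_p$ by $b_p+\varepsilon$. The new data still vanish outside the diagonal and $E$. If $y$ is feasible for the new dual, then $S(y)\succeq\varepsilon L\succeq O$. Validity gives
\[
\sigma_{ij}(S(y)-\varepsilon L)_{ij}=\sigma_{ij}S(y)_{ij}+\varepsilon>0\qquad\text{whenever }\sigma_{ij}\ne0 .
\]
Thus every new dual slack matrix conforms to $\sigma$.

After a small increase of $\bar y$, we may assume that $\bar y>0$. There is $\delta>0$ such that $S(\bar y)-\varepsilon L\succeq\delta I$ for all small $\varepsilon$. If $X$ is feasible for \eqref{PR}, then $X$ plus a small positive multiple of $I$ is strictly feasible for the new primal. Both new problems satisfy Slater's condition, and hence Assumption~\ref{dual}. The proofs in section~\ref{sec:main} give an optimal solution $X_\varepsilon$ of the new primal with rank at most $d$.

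For every $X$ feasible for \eqref{PR}, we have $(Q^0-\varepsilon L)\bullet X_\varepsilon\le Q^0\bullet X$. Consequently,
\[
\delta\tr X_\varepsilon\le(S(\bar y)-\varepsilon L)\bullet X_\varepsilon\le Q^0\bullet X+\sum_p\bar y_p(b_p+\varepsilon).
\]
So $X_\varepsilon$ has an accumulation point as $\varepsilon\downarrow0$. This point is feasible for \eqref{PR}, has rank at most $d$, and has objective value at most $Q^0\bullet X$ for every feasible $X$. Corollary~\ref{cor} uses only the existence of such a solution.
\end{proof}

If $Q^0_{ij},\dots,Q^m_{ij}$ have a common weak sign on each edge, these signs form a valid $\sigma$. The cycle condition of Sojoudi and Lavaei~\cite{SL} says precisely that $\ocp(G_\sigma)=0$. Under dual strict feasibility, Theorem~\ref{weak} therefore extends their SDP exactness theorem for real data to sign patterns that violate the cycle condition.

\section{Examples}\label{sec:ex}

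\subsection{Instances requiring rank $3k+1$}

\begin{prop}\label{lower}
For every $k\ge0$, there is a feasible QCQP satisfying Assumption~\ref{dual} for which $\sigma\equiv1$ is strictly valid, $\ocp(G_\sigma)=k$, and the unique optimal solution of \eqref{PR} has rank $3k+1$.
\end{prop}
\begin{proof}
Let $h=3k+2$. In the variables $x_0,\dots,x_h$, consider
\[
\min\Big\{x_0^2+\Big(\sum_{i=1}^hx_i\Big)^2\;\Big|\;x_i^2\le1\ (i\in[h]),\quad x_ix_j-x_0^2\le-\frac1{h-1}\ (1\le i<j\le h)\Big\}.
\]
The point $(1,0,\dots,0)$ is feasible. The graph consists of $K_h$ and an isolated vertex, so its maximum number of disjoint odd cycles is $k$. For $y\ge0$, we have $S(y)_{ij}\ge1$ on every edge.

Since $Q^0\succeq O$, the point $y=0$ is dual feasible with value zero. A primal feasible $X$ has value zero exactly when $X_{00}=0$ and $\sum_{i,j\in[h]}X_{ij}=0$. Summing the constraints shows that this forces $X_{ii}=1$ and $X_{ij}=-1/(h-1)$ for distinct $i,j\in[h]$. These entries form the Gram matrix of a regular simplex. Bordered by zeros, that matrix is feasible and has rank $h-1=3k+1$.
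\end{proof}

\subsection{Example~\ref{ex}}

Color the vertex $(a,a')$ by the parity of $a+a'$. Grid edges join different colors, and the $h$ additional edges join equal colors. A cycle therefore has odd length exactly when it uses an odd number of additional edges. In the natural drawing of $G$ on the M\"obius strip, these are the one-sided cycles, and any two of them meet. Hence $k=1$ for $\sigma\equiv1$.

The graph is connected and not bipartite, so $Q^0\succ O$. A large multiple of $I$ is strictly primal feasible. Thus Assumption~\ref{dual} holds.

Let $y_{ij}^\pm$ be the multipliers of the two constraints on the edge $ij$. All degrees are at most four, so every dual feasible $y$ satisfies
\[
0\le S(y)_{ii}\le4-5y_{ij}^+,\qquad\text{and hence}\qquad S(y)_{ij}=1-y_{ij}^++y_{ij}^-\ge\tfrac15 .
\]
So $\sigma\equiv1$ is strictly valid. Since $G$ is $2$-connected, Theorem~\ref{main}(ii) shows that every optimal solution has rank at most four, for all $h$ and all right-hand sides.

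For comparison, the problem has $4h^2-2h$ constraints, and $G$ has treewidth at least $h$. Deleting vertices to reach a bipartite graph does not give a constant bound either. After fewer than $h/2$ deletions, some pair of rows $a$ and $h+1-a$ is intact, and so is some column. Together with an additional edge, they contain an odd cycle.

\section{Concluding remarks}\label{sec:end}

The sign test of~\cite{AFKY} bounds the minimum rank of an optimal SDP solution on every graph, in terms of the number $k$ of disjoint odd cycles alone. The best such bound is $1$ for $k=0$ and $4$ for $k=1$. For $k\ge2$, it lies between $3k+1$ and $k(111+21\ln k)$.

We have not closed this last gap, and we have not optimized the constants. The logarithm comes from the length threshold $D$ in Lemma~\ref{lip}. Whether rank $O(k)$, or even $3k+1$, always suffices remains open.

\end{document}
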